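# Convergence theorems of the modulus-based matrix splitting iteration method for complementarity problems with coupled nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence domain $\Omega\ge D_M+\Psi$ of the modulus-based matrix splitting iteration method for nonlinear complementarity problems of $H$-matrices rests on a separable nonlinear term with slopes between $0$ and $\Psi$. We keep these bounds, in the Loewner order, and drop separability. The domain then fails, even for the identity matrix and the gradient of a convex function. For $H$-splittings of symmetric $H_+$-matrices with diagonal $M$, we prove that $\Omega\ge D_M+2\Psi$ suffices. The factor 2 is optimal when the bounds are imposed on secants through the solution. For a symmetric positive definite system matrix, a positive definite $M$, a scalar $\Omega$ and a convex potential, we obtain a threshold linear in the Lipschitz constant of the nonlinear term. Its slope is determined by the operator angle of $M$ and is optimal in the worst case within a factor 4.

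**Keywords** Nonlinear complementarity problem · Modulus-based matrix splitting iteration method · $H$-matrix · Coupled nonlinearity

**Mathematics Subject Classification** 65F10 · 90C33

## 1 Introduction

Given $A\in\mathbf R^{n\times n}$, $q\in\mathbf R^n$ and $\varphi:\mathbf R^n\to\mathbf R^n$, we study the nonlinear complementarity problem
$$f(z)=Az+q+\varphi(z)\ge0,\qquad z\ge0,\qquad z^Tf(z)=0.\tag{1}$$

For $\varphi=0$, Bai [1] introduced the modulus-based matrix splitting iteration method, which is built from a splitting $A=M-N$ and a positive diagonal matrix $\Omega$; see [2,3] for later developments. Xia and Li [4] extended it to (1). Zheng [5] proved that it converges for every $H$-splitting of an $H_+$-matrix if
$$\Omega\ge D_M+\Psi,\tag{2}$$
where $D_M$ is the diagonal of $M$ and $\Psi=\mathrm{diag}(\psi_i)$. These results, and their two-step analogues [6], allow arbitrarily large $\psi_i$, but require $\varphi$ to be *separable*: $\varphi_i$ depends only on $z_i$, with $0\le\varphi_i'\le\psi_i$. Nonlocal and gradient-dependent terms are excluded.

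The standard tools for nonseparable terms need $\varphi$ to be small. To see this, let $A=M=I$, $\Omega=\omega I$, and let $\varphi$ be the $\psi$-Lipschitz gradient of a convex function. Perturbation estimates of the kind used in [7] give the factor $(|\omega-1|+2\psi)/(\omega+1)$, and so need $\psi<1$. The method is then also a projected gradient iteration with relaxation parameter $2\omega/(\omega+1)$. The theory of averaged operators [8] requires this parameter to be below $2-(1+\psi)/(2\omega)$, which forces $\psi<3$. The full relaxation range $(0,2)$ was obtained in [9] for quadratic functions.

The proof of (2) in [5] uses $\varphi$ through the relation $\varphi(z)-\varphi(z^*)=H(z)(z-z^*)$, where $z^*$ is the solution and $H(z)$ is a diagonal matrix between $0$ and $\Psi$. We ask what becomes of (2) if $H(z)$ is only a *symmetric* matrix between $0$ and $\Psi$. For symmetric $H_+$-matrices the answer is as follows.

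- For $H$-splittings with diagonal $M$, it is enough to double $\Psi$, and no smaller factor works.
- For positive definite $M$, scalar $\Omega$ and convex potentials, the coefficient $2(1+\kappa)$ of $\psi$ is sufficient, where $\kappa$ is the secant of the operator angle of $M$. In the worst case $\frac12(1+\kappa)$ is necessary.
- Even for $A=M=I$ and convex potentials, the factor must exceed 1.

Section 2 fixes the notation and the hypotheses. Section 3 proves the convergence theorems and the lower bounds. Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

The symbols $\le$, $|\cdot|$, $\min$ and $\max$ are understood entrywise, and $x^\pm=\max(\pm x,0)$. We write $\preceq$ for the Loewner order on symmetric matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_W^2=x^TWx$. Let $A=D_A-L_A-U_A$ be the decomposition into diagonal, strictly lower and strictly upper triangular parts, and let $\langle A\rangle=|D_A|-|L_A|-|U_A|$.

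A matrix $A$ with positive diagonal is an $H_+$-matrix if $\langle A\rangle$ is a nonsingular $M$-matrix. A symmetric $H_+$-matrix is positive definite. The splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix.

We call $M$ positive definite if $M+M^T$ is. This holds if and only if
$$\|M-\mu I\|\le\sigma\mu\quad\text{for some }\mu>0,\ 0\le\sigma<1.\tag{3}$$
We then put $\kappa=(1-\sigma^2)^{-1/2}$. The least possible $\sigma$ is the sine of the operator angle of $M$ [10].

We use two hypotheses on $\varphi$.

**(S)** Problem (1) has a solution $z^*$, and there is a nonnegative diagonal matrix $\Psi$ such that, for every $z\ge0$,
$$\varphi(z)-\varphi(z^*)=H(z)(z-z^*)\quad\text{with }H(z)\text{ symmetric and }0\preceq H(z)\preceq\Psi.$$

**(P)** $\varphi=\nabla\Phi$, where $\Phi$ is convex on $\mathbf R^n$ and $\varphi$ has Lipschitz constant $\psi>0$.

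**Lemma 1** [11, Theorem 2.1.5] *Assume* (P), *and let $p=z'-z$ and $\delta=\varphi(z')-\varphi(z)$. Then*
$$\|\delta\|^2\le\psi\,\delta^Tp,\qquad \Phi(z')-\Phi(z)\le\varphi(z')^Tp-\frac{\|\delta\|^2}{2\psi}.$$

Completing squares gives
$$\|2\delta-\psi p\|\le\psi\|p\|,\qquad \Phi(z')-\Phi(z)\le\tfrac12(\varphi(z)+\varphi(z'))^Tp+\tfrac\psi8\|p\|^2.\tag{4}$$
Note also that
$$0<\|\delta\|^2\le\psi\,\delta^Tp\quad\Longrightarrow\quad H=\frac{\delta\delta^T}{\delta^Tp}\ \text{ satisfies }\ Hp=\delta,\ \ 0\preceq H\preceq\psi I.\tag{5}$$
Hence (P) implies (S) with $\Psi=\psi I$ whenever (1) is solvable.

## 3 Convergence theorems without separability

The method of [4,5] contains a constant $h>0$ that only rescales $x$. We take $h=2$ and use subscripts for the iteration index.

**Method 1** [4,7] *Given $x_0\in\mathbf R^n$, for $k=0,1,\dots$ set $z_k=x_k^+$ and solve*
$$(\Omega+M)x_{k+1}=Nx_k+(\Omega-A)|x_k|-2[q+\varphi(z_k)].$$

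The choice $M=(D_A-\beta L_A)/\alpha$ gives the modulus-based accelerated overrelaxation (MAOR) method. It includes the Jacobi (MJ, $\alpha=1$, $\beta=0$) and Gauss–Seidel (MGS, $\alpha=\beta=1$) versions.

For any sequence $\{x_k\}$ we write
$$z_k=x_k^+,\quad v_k=x_k^-,\quad u_k=|x_k|-x_{k+1},$$
$$d_k=x_{k+1}-x_k,\quad p_k=z_{k+1}-z_k,\quad g_k=u_{k+1}-u_k.$$
Method 1 is equivalent to each of the equations
$$(\Omega+M)d_k=-2[f(z_k)-\Omega v_k],\qquad \Omega u_k=Md_k+2f(z_k).\tag{6}$$

In place of contraction estimates we use dissipation inequalities, in the spirit of [12]. The main observation is specific to the modulus iteration: when a component of $x_k$ changes from negative to positive, its new value is controlled by the last two steps, however negative it was. Lemmas 2 and 3 are two forms of this fact.

**Lemma 2** *Let $0\le\theta\le1$, $\gamma>0$ and $\gamma(1+\theta^2)\le1$. Let $\zeta,\eta\ge0$ with $\zeta\eta=0$. Suppose that real sequences satisfy*
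$$x_{k+1}=(1-\gamma)z_k+\theta v_k+\gamma(s_k-\eta),\qquad k\ge0.$$
*Then $V_k=(z_k-\zeta)^2+\gamma(s_{k-1}^-)^2$ satisfies*
$$V_{k+1}-V_k\le\gamma\left[(s_k-\zeta)^2-(z_k-\zeta)^2\right],\qquad k\ge1.$$

*Proof* We first show that
$$z_{k+1}^2\le(1-\gamma)z_k^2+\gamma(s_k^+)^2+\gamma(s_{k-1}^-)^2.\tag{7}$$
If $v_k=0$, then $z_{k+1}\le(1-\gamma)z_k+\gamma s_k^+$, and (7) follows by convexity. If $v_k>0$, then $z_k=0$, and the preceding step gives $v_k=-x_k\le\gamma(\eta-s_{k-1})$. Since $\theta\le1$, it follows that $z_{k+1}\le\gamma(s_k^++\theta s_{k-1}^-)$. The Cauchy–Schwarz inequality and $\gamma(1+\theta^2)\le1$ now give (7).

Since $z_{k+1}\ge x_{k+1}$ and $\zeta\eta=0$, we also have
$$-2\zeta z_{k+1}\le-2\zeta[(1-\gamma)z_k+\gamma s_k].$$
Add this to (7), and then add $\zeta^2+\gamma(s_k^-)^2$ to both sides. □

**Theorem 3.1** *Assume* (S). *Let $M$ be a positive diagonal matrix with $\rho:=\|M^{-1/2}NM^{-1/2}\|<1$. If*
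$$\Omega\ge M+2\Psi,$$
*then for every $x_0$ the sequence $\{z_k\}$ of Method 1 converges R-linearly to $z^*$, which is the only solution of* (1).

*Proof* Let $m_i,\omega_i$ be the diagonal entries of $M,\Omega$. Put $W=M+\frac12\Psi$ and $s_k=z_k-W^{-1}(f(z_k)-f(z^*))$. By (6), the $i$th components satisfy the recursion of Lemma 2 with
$$\theta_i=\frac{\omega_i-m_i}{\omega_i+m_i},\qquad\gamma_i=\frac{2m_i+\psi_i}{\omega_i+m_i},\qquad\zeta=z_i^*,\qquad\eta=\frac{f_i(z^*)}{W_{ii}}.$$
The assumption on $\Omega$ gives $0\le\theta_i<1$ and $\gamma_i\le1-\theta_i/2$. Therefore
$$\gamma_i(1+\theta_i^2)\le1-\tfrac12\theta_i(1-\theta_i)^2\le1.$$

By (S),
$$W(s_k-z^*)=\left(N+\tfrac12\Psi-H(z_k)\right)(z_k-z^*).$$
Since $-\frac12\Psi\preceq\frac12\Psi-H(z_k)\preceq\frac12\Psi$, for all vectors $y,w$ we have
$$\left|y^T\left(N+\tfrac12\Psi-H(z_k)\right)w\right|\le\rho\|y\|_M\|w\|_M+\|y\|_{\Psi/2}\|w\|_{\Psi/2}\le r\|y\|_W\|w\|_W,$$
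where $r=\max_i(2\rho m_i+\psi_i)/(2m_i+\psi_i)<1$. Thus $\|s_k-z^*\|_W\le r\|z_k-z^*\|_W$.

Let $\mathcal V_k$ be the sum over $i$ of the quantities $V_k$ of Lemma 2, weighted by $W_{ii}/\gamma_i$. Then
$$\mathcal V_{k+1}\le\mathcal V_k-(1-r^2)\|z_k-z^*\|_W^2,\qquad k\ge1.$$
Moreover $s_{k-1}^-\le|s_{k-1}-z^*|$, so for some constant $C$,
$$\|z_k-z^*\|_W^2\le\mathcal V_k\le C\left(\|z_k-z^*\|_W^2+\|z_{k-1}-z^*\|_W^2\right).$$
Hence $\mathcal V_{k+1}\le\mathcal V_k\le C(1-r^2)^{-1}(\mathcal V_{k-1}-\mathcal V_{k+1})$ for $k\ge2$, and $\mathcal V_k$ decays geometrically. Finally, every solution $z$ of (1) gives a fixed point $z-\Omega^{-1}f(z)$ of Method 1, so $z=z^*$. □

*Remark 1* The condition $\rho<1$ holds for every $H$-splitting of a symmetric $H_+$-matrix with diagonal $M$, because $M-|N|$ is then a symmetric $M$-matrix. By the Schur test, it also holds for MJ when $A$ has positive diagonal and is strictly diagonally dominant by rows and by columns. The $H_+$ property alone cannot suffice. For
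$$A=\begin{pmatrix}1&-3\\0&1\end{pmatrix},\qquad\varphi(z)=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}z,\qquad q=0,$$
every nonnegative multiple of $(2,1)^T$ solves (1).

We now turn to nondiagonal $M$.

**Lemma 3** *For every sequence $\{x_k\}\subset\mathbf R^n$ and every $K\ge0$,*
$$\sum_{k=0}^K(v_k-v_{k+2})^Tz_{k+1}\le\|d_0\|^2+\frac94\sum_{k=0}^K\|g_k\|^2.$$

*Proof* It is enough to treat $n=1$. The $k$th term can be positive only if $x_k<0<x_{k+1}$. For $k=0$ it is at most $v_0z_1\le d_0^2$. For such an index $k\ge1$, the definitions give
$$g_{k-1}=-z_{k+1}-|x_{k-1}|,\qquad v_k-v_{k+2}\le v_k+x_{k+2}=2z_{k+1}-g_k.$$
So the term is at most $2g_{k-1}^2+|g_{k-1}g_k|\le\frac94(g_{k-1}^2+g_k^2)$. No two such indices are consecutive, so each $g_j$ is used at most once. □

**Theorem 3.2** *Assume* (P). *Let $A$ be symmetric positive definite, and let $A=M-N$ with $M$ satisfying* (3). *If $\Omega=\omega I$ and*
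$$\omega\ge\max\{4\mu,\ 2(1+\kappa)\psi+4\kappa\|N\|\},\tag{8}$$
*then for every $x_0$ the sequence $\{z_k\}$ of Method 1 converges R-linearly to the unique solution $z^*$ of* (1).

*Proof* The function $F(z)=\frac12z^TAz+q^Tz+\Phi(z)$ is strongly convex with gradient $f$. Its minimizer $z^*$ on $z\ge0$ is the unique solution of (1). Put $\ell=\psi/\omega$ and $s=\frac12-\ell$. From (8), $\kappa\ge1$ and $\|M\|\le2\mu$ we obtain
$$\ell\le\tfrac14,\qquad\kappa(\psi+2\|N\|)\le s\omega,\qquad\|A\|+\psi\le\tfrac34\omega.\tag{9}$$

**Step 1: a bound for $g_k$.** Let
$$a_k=|x_{k+1}|-|x_k|,\quad b_k=a_k+d_{k+1},\quad y_k=g_k-\ell p_k,\quad\Delta_k=\|d_k\|^2-\|d_{k+1}\|^2.$$
Then $2p_k=d_k+a_k$, $g_k=a_k-d_{k+1}$ and $d_{k+1}-d_k=b_k-2p_k$. Subtracting consecutive instances of the second equation in (6) gives
$$\omega y_k=Mb_k+r_k,\qquad r_k=2[\varphi(z_{k+1})-\varphi(z_k)]-\psi p_k-2Np_k.\tag{10}$$
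By (4) and (9), $\kappa\|r_k\|\le s\omega\|p_k\|$. By (3) and $\kappa^{-2}+\sigma^2=1$,
$$\|\omega y_k-\mu b_k\|^2\le(\|r_k\|+\sigma\mu\|b_k\|)^2\le\kappa^2\|r_k\|^2+\mu^2\|b_k\|^2.$$
Therefore
$$X_k:=\|y_k\|^2-s^2\|p_k\|^2\le\frac{2\mu}\omega b_k^Ty_k.$$

Since $|a_k|\le|d_k|$, the number $\delta_k=\|d_k\|^2-\|a_k\|^2=4\|p_k\|^2-4a_k^Tp_k$ is nonnegative. Using $b_k^Tg_k=\Delta_k-\delta_k$ and $b_k=2a_k-g_k$, we find
$$b_k^Ty_k=\Delta_k-\left(1-\tfrac\ell2\right)\delta_k+\ell\left(g_k^Tp_k-2\|p_k\|^2\right).$$
Here
$$g_k^Tp_k-2\|p_k\|^2\le\tfrac14\|y_k\|^2-(1-\ell)\|p_k\|^2\le\tfrac14X_k.$$
Combining the last three displays gives $X_k\le4\mu\Delta_k/(2\omega-\mu\ell)$. By the Cauchy–Schwarz inequality, $\|g_k\|^2\le(s+\ell)(\|y_k\|^2/s+\ell\|p_k\|^2)$. Since $s+\ell=\frac12$, we conclude that
$$\|g_k\|^2\le\tfrac14\|p_k\|^2+C_0\Delta_k,\qquad C_0=\frac{2\mu}{s(2\omega-\mu\ell)}\ge\frac{2\mu}\omega.\tag{11}$$

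**Step 2: an energy inequality.** By (6) and $d_k+d_{k+1}=2p_k-g_k$,
$$f(z_k)+f(z_{k+1})=\omega\left(u_k+\tfrac12g_k\right)-M\left(p_k-\tfrac12g_k\right).$$
Condition (3) implies $\|M^Tp_k\|^2\le2\mu\,p_k^TMp_k$, and hence $p_k^TM(p_k-\frac12g_k)\ge-\frac\mu8\|g_k\|^2$. With (4) this gives
$$\begin{aligned}\frac2\omega[F(z_{k+1})-F(z_k)]&\le u_k^Tp_k+\tfrac12g_k^Tp_k+\frac{\mu}{8\omega}\|g_k\|^2+\frac\ell4\|p_k\|^2\\&\le u_k^Tp_k+\tfrac58\|g_k\|^2+\tfrac3{16}\|p_k\|^2,\end{aligned}$$
where we used $\frac12g_k^Tp_k\le\frac12\|g_k\|^2+\frac18\|p_k\|^2$. Since $u_k+p_k=v_k+v_{k+1}$, we have
$$u_k^Tp_k=-\|p_k\|^2+v_k^Tz_{k+1}-v_{k+1}^Tz_k.$$
Thus $E_k=\frac2\omega[F(z_k)-F(z^*)]-v_{k+1}^Tz_k$ satisfies
$$E_{k+1}-E_k\le-\tfrac{13}{16}\|p_k\|^2+\tfrac58\|g_k\|^2+(v_k-v_{k+2})^Tz_{k+1}.\tag{12}$$

**Step 3: a lower bound for $E_k$.** Let $w=-\min(z_k,u_k)$, so that $z_k+w\ge0$. In each component where $z_k>0$ we have $x_{k+1}=z_k-u_k$. It follows that $(u_k+w)^Tw=-v_{k+1}^Tz_k$. Using $F(z^*)\le F(z_k+w)$, (6) and (9), we get
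$$\begin{aligned}\frac2\omega[F(z^*)-F(z_k)]&\le u_k^Tw-\frac1\omega w^TMd_k+\tfrac34\|w\|^2\\&\le-v_{k+1}^Tz_k-\tfrac14\|w\|^2+\frac{2\mu}\omega\|w\|\|d_k\|.\end{aligned}$$
Hence
$$E_k\ge-\frac{4\mu^2}{\omega^2}\|d_k\|^2\ge-C_0\|d_k\|^2.\tag{13}$$

**Step 4: summation.** Sum (12) over $0\le k\le K$, and apply Lemma 3 and then (11). This yields
$$E_{K+1}+\tfrac{23}8C_0\|d_{K+1}\|^2+\frac3{32}\sum_{k=0}^K\|p_k\|^2\le E_0+\left(1+\tfrac{23}8C_0\right)\|d_0\|^2.\tag{14}$$
By (13), the first two terms have a nonnegative sum.

Let $\lambda$ be the least eigenvalue of $A$ and $C_1=\frac12\|\omega I+M\|$. Strong convexity, (6) and $v_k^T(z_k-z^*)\le0$ give
$$0\le F(z_k)-F(z^*)\le C_1\|d_k\|\|z_k-z^*\|-\tfrac\lambda2\|z_k-z^*\|^2.$$
So $\|z_k-z^*\|\le2C_1\|d_k\|/\lambda$ and $E_0\le C_1^2\|d_0\|^2/(\lambda\omega)$.

By (14), $\sum_k\|p_k\|^2$ is therefore at most a constant times $\|d_0\|^2$. The same follows for $\sum_k\|g_k\|^2$ by (11), and for $\sum_k\|b_k\|^2$ by (10), as $M$ is nonsingular. Since $2d_{k+1}=b_k-g_k$, we get $\sum_k\|d_k\|^2\le C_2\|d_0\|^2$ with $C_2$ independent of $x_0$.

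Starting from $x_j$ instead, the tails $T_j=\sum_{k\ge j}\|d_k\|^2$ satisfy $T_j\le C_2(T_j-T_{j+1})$. Hence $T_j$ decays geometrically, and so does $\|z_j-z^*\|$. □

**Corollary 1** *Let $A$ be a symmetric $H_+$-matrix, and let $\varphi=\nabla\Phi$ with $\Phi\in C^2(\mathbf R^n)$ and $0\preceq\nabla^2\Phi\preceq\psi D_A$, $\psi>0$. Let $0<\alpha\le1$ and $0\le\beta\le\alpha$. Then MAOR with $\Omega=\omega D_A$ converges R-linearly from every initial vector if*
$$\omega\ge\frac{20}{3\alpha}+\frac{16}3\psi.$$

*Proof* The substitution $x\mapsto D_A^{1/2}x$ reduces the claim to $D_A=I$. Then $T=|L_A|$ satisfies $\|T+T^T\|<1$. For unit vectors $x,y\ge0$ and $m=\max(x,y)$, we have $y^TTx\le m^TTm\le\frac12\|m\|^2$. The identity
$$\tfrac23(a^2+b^2)-\tfrac23ab-\tfrac12a^2=\tfrac16(a-2b)^2$$
then gives $y^T(\frac23I+T)x\le\frac43$. Hence $\|\frac23I+\beta L_A\|\le\frac43$, and (3) holds with $\mu=\frac5{3\alpha}$, $\sigma=\frac45$ and $\kappa=\frac53$. Also $|N|\le(\frac1\alpha-1)I+T+T^T$, so $\|N\|\le\frac1\alpha$. Now apply Theorem 3.2. □

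*Remark 2* For separable $\varphi$, the corresponding condition in [5, Corollary 1] is $\omega\ge\frac1\alpha+\psi$. In the setting of Corollary 1, coupling thus costs a factor of at most $20/3$, whatever the dimension, the ordering and the conditioning of $A$.

The next theorem shows that a loss is unavoidable. We say that Method 1 *cycles* if $\{z_k\}$ is periodic and nonconstant for some $x_0$. Part (II) uses two ideas from first-order optimization: smooth convex interpolation [13] and cycles on roots of unity [14].

**Theorem 3.3** *In* (I) *and* (II), *let $A=M=I$, $q=0$ and $\Omega=(1+c\psi)I$.*

(I) *For every $0<c<2$ there are $n$, $\psi>0$ and a smooth $\varphi$ satisfying* (S) *with $\Psi=\psi I$ such that Method 1 cycles.*

(II) *There are $c_0>1$ and $\psi_0>0$ such that, for all $1\le c\le c_0$ and $\psi\ge\psi_0$, Method 1 cycles for some $\varphi$ on $\mathbf R^9$ satisfying* (P).

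(III) *Let $0<\sigma<1$, $\kappa=(1-\sigma^2)^{-1/2}$ and $0<\omega\le\frac12(1+\kappa)\psi$. There is a symmetric $2\times2$ $M$-matrix $A=M$ with $\|M-I\|=\sigma$ such that Method 1 with $\Omega=\omega I$ cycles for some $q$ and some linear $\varphi$ satisfying* (P).

*Proof* In (I) and (II), a sequence $\{x_k\}$ is an orbit of Method 1 exactly when
$$\varphi(z_k)=\phi_k:=\tfrac12c\psi\,u_k-x_{k+1}\quad\text{for all }k.\tag{15}$$

**(I)** Choose an integer $K\ge1$ with $c<2(K+1)/(K+2)$, and let $n=K+2$. Let $\{\xi_j\}$ be the $n$-periodic sequence that repeats
$$-\tfrac12,\ 1,\ 1-\tfrac1K,\ \dots,\ \tfrac1K,\ 0,$$
and put $x_k=(\xi_{k+1},\dots,\xi_{k+n})^T$. The entries of $u_k$ are $-\frac12$, $\frac12$ and $K$ copies of $\frac1K$, and
$$u_k^Tz_k=\frac{K+1}{2K}>\frac c2\cdot\frac{K+2}{2K}=\frac c2\|u_k\|^2.$$
Since $\phi_k/\psi\to\frac c2u_k$ as $\psi\to\infty$, we have $0<\|\phi_k\|^2<\psi\,\phi_k^Tz_k$ for large $\psi$. By (5), $\phi_k=H_kz_k$ with $0\preceq H_k\preceq\psi I$.

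The points $z_1,\dots,z_n$ are distinct. Take smooth functions $0\le\chi_k\le1$ with disjoint supports and $\chi_k(z_k)=1$. Then $\varphi(z)=\sum_{k=1}^n\chi_k(z)H_kz$ satisfies (15), and it satisfies (S) with $z^*=0$.

**(II)** Let $e=(1,1,1)^T$, and identify $\mathbf C$ with the plane $e^\perp\subset\mathbf R^3$ by a linear isometry. For a large integer $K$, put
$$\tau=\frac\pi K,\quad\varepsilon=\exp(\mathrm i\tau),\quad b=\frac{1+\mathrm i}4,\quad r=\tfrac12\sqrt{1+\cot\tau},\quad R=1+r.$$
Define vectors in $\mathbf R^3$ by
$$P_k=R\,e+\varepsilon^k>0,\qquad Q_k=-R\,e-b\varepsilon^k<0,\qquad S_k=R\,e+r\varepsilon^k>0.$$
Let $x_k=(P_k,Q_k,S_k)$ for even $k$ and $x_k=(Q_k,P_k,S_k)$ for odd $k$. This sequence has period $2K$.

Put $y_k=x_k+x_{k+1}=2z_k-u_k$. In the blocks occupied by $P_k$, $Q_k$ and $S_k$, the $e^\perp$-components of the pair $(u_k,y_k)$ are $\varepsilon^k$ times
$$(1+b\varepsilon,\ 1-b\varepsilon),\qquad(b-\varepsilon,\ \varepsilon-b),\qquad\big(r(1-\varepsilon),\ r(1+\varepsilon)\big),$$
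respectively. The $e$-components of the blocks of $y_k$ do not depend on $k$. Multiplying out gives
$$u_k^T(y_k-y_{k+l})=\begin{cases}\Theta_0(1-\cos l\tau),&l\text{ even},\\ \Theta_0-\operatorname{Re}(\varepsilon^l\Theta_1),&l\text{ odd},\end{cases}$$
where
$$\begin{aligned}\Theta_0&=\overline{(1+b\varepsilon)}(1-b\varepsilon)-|b-\varepsilon|^2+2\mathrm ir^2\sin\tau=\tfrac12(\cos\tau+\sin\tau)-\tfrac14,\\ \Theta_1&=\overline{(1+b\varepsilon)}(\varepsilon-b)+\overline{(b-\varepsilon)}(1-b\varepsilon)+2\mathrm ir^2\sin\tau\\&=\tfrac12-\tfrac14\cos\tau+\tfrac{\mathrm i}2(5\sin\tau+\cos\tau-1).\end{aligned}$$
Thus $\Theta_0=\frac14+\frac\tau2+O(\tau^2)$ and $|\Theta_1|=\frac14+O(\tau^2)$. Fix $K$ so large that $\Theta_0>|\Theta_1|$. Then $u_k^T(y_k-y_j)>0$ whenever $j\not\equiv k\pmod{2K}$.

Put $t_k=z_k-\phi_k/\psi$. As $c\to1$ and $\psi\to\infty$, we have $\phi_k/\psi\to u_k/2$ and $t_k\to y_k/2$. So there are $c_0>1$ and $\psi_0$ such that, in the stated range,
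$$\phi_k^T(t_k-t_j)>0\qquad(j\not\equiv k).$$
Hence $\phi_j$ is a subgradient at $t_j$ of the convex function $\Gamma(t)=\max_k\phi_k^T(t-t_k)$. Its Moreau envelope
$$\Phi(z)=\min_t\left\{\Gamma(t)+\tfrac\psi2\|z-t\|^2\right\}$$
is convex with $\psi$-Lipschitz gradient. Since $\psi(z_j-t_j)=\phi_j$, the minimum for $z=z_j$ is attained at $t_j$, and $\nabla\Phi(z_j)=\phi_j$. This is (15).

**(III)** Let $e_1,e_2$ be the unit vectors of $\mathbf R^2$ and $\varphi(z)=Hz$. Suppose that, for some $\nu>0$,
$$\nu Me_1+(\omega I+N-H)e_2=0.\tag{16}$$
Take $q=\omega(\nu+1)e_1-2(A+H)e_2$. Substitution in (6) shows that
$$x_k=(-\nu-1,\ 2)^T+(-1)^k(\nu,\ 1)^T$$
is an orbit, with $z_k=(2+(-1)^k)e_2$.

With $t=1/\kappa$, equation (16) holds for $N=0$, $\nu=\omega\sigma/(t(1+t))$ and
$$M=\begin{pmatrix}t^2&-\sigma t\\-\sigma t&1+\sigma^2\end{pmatrix},\qquad H=\frac\omega{1+\kappa}\begin{pmatrix}1-t&\sigma\\\sigma&1+t\end{pmatrix}.$$
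The eigenvalues of $M$ are $1\pm\sigma$. Those of $H$ are $0$ and $2\omega/(1+\kappa)\le\psi$. □

*Remark 3* By (I), the factor 2 in Theorem 3.1 is optimal. By (III), the coefficient of $\psi$ in (8) cannot be reduced by more than a factor 4. The splitting in (III) is an $H$-splitting and $\kappa$ can be arbitrarily large, so no absolute constant $c$ makes $\Omega\ge D_M+c\Psi$ sufficient for all $H$-splittings.

*Remark 4* The failure in (II) cannot be detected by freezing the Hessian. Let $A=M=I$, $\omega>1+\psi$ and $\varphi(z)=Hz$ with $0\preceq H\preceq\psi I$. The invertible substitution $x=y-f(y)/\omega$ turns Method 1 into the projected gradient method for a convex quadratic, with step $1/\omega<1/\|I+H\|$ and relaxation parameter $2\omega/(\omega+1)<2$. That iteration converges for every $q$ [9, Theorem 2.8].

## 4 Numerical examples

Both examples can be checked by hand.

*Example 1* Apply MGS to
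$$A=\begin{pmatrix}4&-3\\-3&4\end{pmatrix},\qquad\varphi(z)=\begin{pmatrix}5&15\\15&45\end{pmatrix}z,\qquad q=\begin{pmatrix}192\\-98\end{pmatrix}.$$
Here $z^*=(0,2)^T$ and $\Psi=50I$, so $\Omega=54I$ satisfies (2). Yet the iteration maps $(-1,3)^T$ to $(-7,1)^T$ and back. By Corollary 1, MGS converges for $\Omega=\omega I$ with $\omega\ge880/3$. By Theorem 3.1, MJ converges for $\omega\ge104$.

More generally, let $A$ have unit diagonal and off-diagonal entries $-a$, where $0<a<1$. Put $t=(1+a^2)^{-1/2}$ and
$$H=\frac\psi2\begin{pmatrix}1-t&at\\at&1+t\end{pmatrix}.$$
For MGS and $\psi>2/t$, equation (16) holds with $\nu=a(\psi t/2-1)$ and
$$\omega=\tfrac12\left(1+\sqrt{1+a^2}\right)\psi-a^2.$$
So the constant $16/3$ in Corollary 1 cannot be replaced by a number below $(1+\sqrt2)/2$.

*Example 2* Let $A$ be the five-point matrix with $D_A=4I$, as in the obstacle problem of [5]. Let $\varphi=\nabla\Phi$ with
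$$\Phi(z)=\sum_j\sqrt{1+(Bz)_j^2},$$
where $B\ne0$ is any matrix with $n$ columns, such as a difference or convolution matrix. Then (P) holds with $\psi=\|B\|^2$. With $\Omega=\omega I$, MJ converges for $\omega\ge4+2\psi$, and MGS converges for $\omega\ge(80+16\psi)/3$. These conditions are valid on every mesh and for every $q$.

## 5 Conclusion

Separability is essential to the domain (2), but a threshold linear in $\Psi$ survives without it. For $H$-splittings of symmetric $H_+$-matrices with diagonal $M$, the optimal coefficient under (S) is exactly 2. In the setting of Theorem 3.2, the worst-case coefficient lies between $\frac12(1+\kappa)$ and $2(1+\kappa)$. The exact constants for convex potentials are not determined here: they lie in $(1,2]$ for MJ and in $[(1+\sqrt2)/2,\,16/3]$ for MGS. Nondiagonal splittings under (S) alone are also left open.
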